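# A Sharp Spectral Threshold for Value Iteration on Halting Linear Equations with Min and Max Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Value Iteration (VI) for linear equations with min and max operators (LEMMs). An LEMM is halting if the largest spectral radius $\gamma$ of its mixed policies is below 1. Recently, Chatterjee et al. [5] show that VI can cycle on a halting LEMM, whereas under a stronger condition a spectral gap controls its convergence. In this work, we ask how small $\gamma$ must be to force convergence, and we show that for $n$ variables the answer is
$$\Big(\frac32+o(1)\Big)\frac{\ln n}{n}.$$

First, we prove that below this threshold VI converges geometrically from every point, whatever the signs and sizes of the coefficients. Then, we construct an LEMM at the threshold, with only two max variables, on which VI cycles. It follows that the worst ratio between the joint spectral radius of the policies and $\gamma$ is $(\frac23+o(1))\,n/\ln n$. Finally, we show that convergence of VI from a given point is undecidable under every fixed positive bound on $\gamma$.

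**Keywords:** Value Iteration, Halting Condition, Joint Spectral Radius

## 1 Introduction

*Optimization problem.* A system of *Linear Equations with Min and Max operators* (LEMM) asks for $\mathbf x\in\mathbb R^n$ with
$$
\begin{cases}
x_i=\min_{l\in\mathcal N(i)}x_l, & i\in S_{\min},\\
x_j=\max_{l\in\mathcal N(j)}x_l, & j\in S_{\max},\\
x_k=\mathbf q_k^\top\mathbf x+b_k, & k\in S_{\rm aff}.
\end{cases}\tag{1}
$$
The three index sets partition $[n]$, the sets $\mathcal N(i)\subseteq[n]$ are nonempty, and the coefficients may have either sign. LEMMs include Markov decision processes and simple stochastic games [4].

*Halting and Value Iteration.* A mixed policy replaces each min and max in (1) by a convex combination. We call the largest spectral radius of the resulting linear systems the *halting radius* $\gamma$. An LEMM is *halting* if $\gamma<1$, and it then has a unique solution [4]. Value Iteration (VI) looks for this solution by repeatedly applying the right-hand side of (1).

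*Related work on VI for LEMMs.* Chatterjee et al. [5] prove that VI converges for *absolutely* halting LEMMs, whose policies remain stable after all coefficients are replaced by their absolute values. Their proof constructs a weighted $\ell_\infty$ norm in which VI contracts. Fixed points of $\ell_\infty$ contractions can now be approximated in polynomial time, by work of OpenAI explained in [8]. For general halting LEMMs, [5] gives a six-variable instance on which VI cycles. That instance shows that $\gamma<1$ is insufficient, but it does not address the following question:

- *Does a sufficiently small halting radius force VI to converge, and if so, how small must it be?*

*Related work on switching.* VI changes its policy over time, so its error is controlled by the joint spectral radius of the policies (see, e.g., [9]). For nonnegative matrices with independently chosen rows, this equals the largest individual spectral radius [3]. With signs, stability of every fixed linearization does not imply convergence, as the counterexamples to the discrete Kalman and Markus–Yamabe conjectures show [6, 10]. A related unbounded gap in robust control is due to Treil [15].

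The closest positive results are those of Rump [12, 13], sharpened by Zhang [16]. They bound $\varrho(|\mathbf A|)$ by $n$ times the largest spectral radius of $\mathbf{TA}$, over complex diagonal contractions $\mathbf T$. The affine rows of an LEMM cannot be varied in this way, and no bound on absolute values holds for LEMMs (Example 1). To our knowledge, no convergence guarantee in terms of $\gamma$ and $n$ alone was known.

*Our contributions.* We answer the question, including the leading constant.

1. If $\gamma\le(\frac32-\varepsilon)\frac{\ln n}{n}$ and $n$ is large, then VI converges geometrically and finds the solution in polynomial time (Theorem 1).
2. For every large $n$, VI cycles on some LEMM with $\gamma\le\frac32\frac{\ln n}{n}$ (Theorem 2). This determines the threshold and the worst ratio of the joint spectral radius to $\gamma$ (Corollary 3).
3. For every $\gamma_0>0$, convergence of VI from a given point is undecidable for a fixed LEMM with $\gamma\le\gamma_0$ (Theorem 4).

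## 2 Preliminaries

*Notations.* Let $S=S_{\min}\cup S_{\max}$. Let $\mathcal Q$ be the set of matrices whose row $i\in S$ is a unit vector $\mathbf e_l^\top$ with $l\in\mathcal N(i)$, and whose row $k\in S_{\rm aff}$ is $\mathbf q_k^\top$. The rows of a matrix in $\operatorname{conv}(\mathcal Q)$ can be chosen independently of one another. We write $\varrho$ for the spectral radius, and define
$$
\gamma=\max_{\mathbf Q\in\operatorname{conv}(\mathcal Q)}\varrho(\mathbf Q),\qquad
\hat\varrho=\lim_{t\to\infty}\ \max_{\mathbf Q_1,\dots,\mathbf Q_t\in\mathcal Q}\|\mathbf Q_t\cdots\mathbf Q_1\|_\infty^{1/t}.
$$
Thus $\hat\varrho$ is the joint spectral radius, and $\gamma<1$ is Condition C1 of [4, 5]. Absolute values and inequalities of matrices are entrywise. We use the standard formula $\varrho(\mathbf A)=\limsup_k|\operatorname{tr}\mathbf A^k|^{1/k}$.

The open unit disc is $\mathbb D$, and $\|f\|_r=\max_{|z|\le r}|f(z)|$. The notation $\tilde O$ hides powers of $\ln n$.

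**Proposition 1** ([4, Lemma 6]). *A halting LEMM has a unique solution $\mathbf x^*$.*

*Value Iteration.* Let $v(\mathbf x)$ be the right-hand side of (1). VI computes $\mathbf x^{(t+1)}=v(\mathbf x^{(t)})$. For $i\in S$, the number $v(\mathbf x)_i-v(\mathbf y)_i$ lies in the convex hull of the numbers $x_l-y_l$ with $l\in\mathcal N(i)$. Hence
$$
\mathbf x^{(t+1)}-\mathbf x^*=\mathbf Q^{(t)}(\mathbf x^{(t)}-\mathbf x^*)\quad\text{for some }\mathbf Q^{(t)}\in\operatorname{conv}(\mathcal Q).\tag{2}
$$
In particular, VI converges if $\hat\varrho<1$.

**Example 1** (Two obstacles). An LEMM whose only policy is $\mathbf Q=c\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$ has $\gamma=0$ and $\varrho(|\mathbf Q|)=2|c|$. So a small halting radius does not give contraction in any weighted $\ell_\infty$ norm.

Independence of the rows must also be used. All matrices $\begin{bmatrix}0&x&0\\y&0&x\\0&-y&0\end{bmatrix}$ are nilpotent, but the product of those with $(x,y)=(1,0)$ and $(0,1)$ has eigenvalue 1.

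## 3 Convergence Below the Threshold

In this section, we describe deviations from one fixed policy by a matrix of rational functions, which we call a transfer matrix. We then bound this matrix on a small disc and deduce convergence.

### 3.1 Transfer matrices

We first show that small complex mixtures of two policies are almost as stable as real ones.

**Lemma 1.** *For every $\eta>0$ there is $\tau>0$, depending only on $\eta$, with the following property. For all $\mathbf Q_0,\mathbf Q\in\mathcal Q$ and every complex diagonal $\mathbf T$ with $|T_{ii}|\le\tau$,*
$$\varrho\big(\mathbf Q_0+\mathbf T(\mathbf Q-\mathbf Q_0)\big)\le(1+\eta)\gamma.$$

*Proof.* Let $R=1+\eta$ and $t(\alpha,\zeta)=\frac12+\frac14(\alpha\zeta+\bar\alpha/\zeta)$. As $\alpha$ ranges over $\overline{\mathbb D}$, the values $t(\alpha,R)$ fill a nondegenerate ellipse with center $\frac12$ and real semi-axis $\frac14(R+1/R)>\frac12$. This ellipse contains a disc of some radius $\tau$ about 0.

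Given $\mathbf T$, choose $\alpha_i\in\overline{\mathbb D}$ with $t(\alpha_i,R)=T_{ii}$, and put
$$\mathbf Q(\zeta)=\mathbf Q_0+\operatorname{diag}(t(\alpha_i,\zeta))(\mathbf Q-\mathbf Q_0).$$
If $|\zeta|=1$, then $t(\alpha_i,\zeta)\in[0,1]$, so $\mathbf Q(\zeta)\in\operatorname{conv}(\mathcal Q)$ and $|\operatorname{tr}\mathbf Q(\zeta)^k|\le n\gamma^k$. Since $\zeta^{-k}\operatorname{tr}\mathbf Q(\zeta)^k$ is a polynomial in $1/\zeta$, the maximum principle gives $|\operatorname{tr}\mathbf Q(R)^k|\le n(R\gamma)^k$. Let $k\to\infty$. ∎

Call a complex square matrix $\mathbf A$ *safe* if $\det(\mathbf I-\mathbf{TA})\ne0$ for all complex diagonal $\mathbf T$ with $|T_{ii}|\le1$. Item 1 below is a version of Rump's cycle bound [12, 13], for which we include a short proof.

**Lemma 2.** *Let $\mathbf A$ be safe.*

1. *For distinct $i_1,\dots,i_k$, we have $|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}|\le2^k$.*
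2. *For every $j$, we have $\sum_{i\ne j}|A_{ij}A_{ji}|\le1$.*

*Proof.* Principal submatrices of $\mathbf A$ are safe. In particular, $|A_{ii}|<1$ for all $i$.

(1) The case $k=1$ is clear. Let $k\ge2$ and $m=i_k$. For $|s|=\frac12$, the value $T_{mm}=s/(1+sA_{mm})$ has modulus at most 1. Taking a Schur complement with this value shows that $(A_{ij}+sA_{im}A_{mj})_{i,j\ne m}$ is safe. By induction, its product along the cycle $i_1,\dots,i_{k-1}$ has modulus at most $2^{k-1}$.

Take the geometric mean over $|s|=\frac12$. By Jensen's formula, a factor $|a+sb|$ has geometric mean $\max\{|a|,|b|/2\}$. Use the second term for the closing edge $(i_{k-1},i_1)$, and the first term for the other edges. This gives the claim.

(2) Let $J$ be the set of indices other than $j$. Choose a diagonal unitary $\mathbf D$ with $A_{ji}D_{ii}A_{ij}\ge0$ for $i\in J$, and put
$$f(\zeta)=A_{jj}+\zeta\mathbf A_{jJ}(\mathbf I-\zeta\mathbf D\mathbf A_{JJ})^{-1}\mathbf D\mathbf A_{Jj}.$$
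By a Schur complement, $1-tf(\zeta)\ne0$ whenever $|t|,|\zeta|\le1$. Hence $|f|<1$ on $\overline{\mathbb D}$, and $\sum_{i\ne j}|A_{ij}A_{ji}|=f'(0)\le1$. ∎

Consider a halting LEMM. Fix $\eta,\tau$ as in Lemma 1, a number $\Gamma>(1+\eta)\gamma$, and $\mathbf Q_0,\mathbf Q\in\mathcal Q$. With $\mathbf U=\mathbf Q-\mathbf Q_0$, define
$$
\Delta(z)=\det\Big(\mathbf I-\frac z\Gamma\mathbf Q_0\Big),\qquad
\mathbf G(z)=\frac{\tau z}{\Gamma}\Big[\mathbf U\Big(\mathbf I-\frac z\Gamma\mathbf Q_0\Big)^{-1}\Big]_{S,S}.\tag{3}
$$

**Lemma 3.** *The following properties hold.*

1. *For $|z|\le1$, we have $\Delta(z)\ne0$ and $\mathbf G(z)$ is safe.*
2. *Every minor of $\mathbf G$ equals $p/\Delta$ for a polynomial $p$ of degree at most $n$.*
3. *We have $\mathbf G(0)=\mathbf 0$. Each row of $\mathbf G'(0)$ has at most two nonzero entries, and these entries form an acyclic digraph.*

*Proof.* (1) The rows of $\mathbf U$ outside $S$ vanish, so
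$$\det\Big(\mathbf I-\frac z\Gamma(\mathbf Q_0+\tau\mathbf{TU})\Big)=\Delta(z)\det(\mathbf I-\mathbf T_{S,S}\mathbf G(z)).$$
By Lemma 1, the left side is nonzero when $|z|\le1$ and $|T_{ii}|\le1$.

(2) Let $\mathbf E_J$ consist of the columns $J$ of the identity. Then
$$\Delta\cdot\det\mathbf G_{I,J}=\det\begin{bmatrix}\mathbf I-z\mathbf Q_0/\Gamma&\mathbf E_J\\-\tau z\mathbf U_{I,\cdot}/\Gamma&\mathbf 0\end{bmatrix}.$$
The first $n$ columns are affine in $z$, and the others are constant.

(3) We have $\mathbf G'(0)=(\tau/\Gamma)\mathbf U_{S,S}$, and each row of $\mathbf U$ indexed by $S$ is a difference of two unit vectors. A cycle of nonzero entries could be followed by a single policy. That policy would have eigenvalue 1, contradicting $\gamma<1$. ∎

### 3.2 Bounding the transfer matrix on a small disc

Fix $\kappa\in[1,\frac32)$ and put
$$r=\frac{\kappa\ln n}{n},\qquad \sigma=\frac{\Delta'(0)}n\in[-1,1].$$
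In this subsection, $n$ is large in terms of $\kappa$. All estimates are uniform over the LEMM and the choices made in (3). We need two facts about holomorphic functions.

**Lemma 4.** *Let $p$ be a polynomial of degree at most $n$, and let $\varphi$ be holomorphic on $\mathbb D$. Suppose that $f=e^{-\varphi}p/\Delta$ satisfies $|f|\le8$ on $\mathbb D$.*

1. *For $|z|,|z'|\le r$, we have $|f(z)|\,e^{\operatorname{Re}(\varphi(z)-\varphi(z'))}\le O(n^6)\,\|f\|_r^{1/2}$.*
2. *If $\|f\|_r\ge n^{-50}$, then $|\varphi'(0)/n+\sigma|\le1+o(1)$, and $\varphi(z)=\varphi(0)+\varphi'(0)z+o(1)$ for $|z|\le r$.*

*Proof.* Assume $p\not\equiv0$. Divide $p$ by the Blaschke product of its zeros in $\mathbb D$. The result $p_*$ is a polynomial of degree at most $n$ without zeros in $\mathbb D$, and $f_*=e^{-\varphi}p_*/\Delta$ satisfies $|f|\le|f_*|\le8$. Write $f_*=8e^{-\psi}$. Then $\operatorname{Re}\psi\ge0$ and
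$$\varphi=\psi+\log p_*-\log\Delta+\text{const}.\tag{4}$$
Factoring into linear terms shows that the Taylor coefficients of positive order of $\log p_*$ and $\log\Delta$ have modulus at most $n$.

(1) Harnack's inequality gives $\operatorname{Re}\psi(z')\ge\frac12\operatorname{Re}\psi(z)$. Hence
$$|f(z)|e^{\operatorname{Re}(\psi(z)-\psi(z'))}\le|f(z)|\,(8/|f_*(z)|)^{1/2}\le(8\|f\|_r)^{1/2}.$$
The two logarithms in (4) contribute a factor of at most $e^{4nr+O(nr^2)}=O(n^6)$.

(2) The hypothesis and Harnack's inequality give $\operatorname{Re}\psi(0)=O(\ln n)$. By Carathéodory's inequality, each Taylor coefficient of positive order of $\psi$ has modulus at most $2\operatorname{Re}\psi(0)$. So (4) gives $|\varphi'(0)+n\sigma|\le n+O(\ln n)$. The terms of order at least two contribute $O(nr^2)=o(1)$. ∎

**Lemma 5.** *Let $f_1,f_2$ be holomorphic and bounded by 2 on $\mathbb D$, with $\|f_1\|_r,\|f_2\|_r\ge n^{-20}$. Then $\|f_1\|_r\|f_2\|_r=O(\|f_1f_2\|_r)$.*

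*Proof.* For polynomials of degree at most 50, the inequality holds with an absolute constant, by rescaling the variable and compactness. Truncating $f_1,f_2$ after degree 50 changes them and their product by $O(r^{51})$ on $|z|\le r$. This is negligible compared with $n^{-40}$. ∎

We now prove the key lemma. A single entry of $\mathbf G$ can amplify a signal by a factor of about $n^\kappa$. However, the $2\times2$ minors obey the same degree bound as the entries. Consequently, two entries that together amplify by much more than $n^\kappa$, in the same direction, belong to a submatrix of almost rank one. This lets us cut closed walks into pieces with little amplification.

**Lemma 6** (Small gain). *The matrix $\mathbf N=(\|G_{ij}\|_r)_{i,j\in S}$ satisfies $\varrho(\mathbf N)=o(1)$.*

*Proof.* Choose $\beta>0$ and $\delta\in(0,\frac13)$ with $\kappa(1+2\beta)=\frac32(1-\delta)$, and put $Y=n^{\frac32(1-\delta)}$. We call the pairs $(i,j)\in S^2$ *edges*.

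*Step 1: Preconditioning.* We use a diagonal scaling that depends on $z$, as is customary in robust control [7]. For $|z|=1$, give the edge $(i,j)$ the weight $|G_{ij}(z)|/2$. Let $\omega_i(z)\ge1$ be the largest product of weights along a simple path from $i$, where the empty path is allowed. By Item 1 in Lemma 2, deleting a cycle from a walk does not decrease this product. Therefore $|G_{ij}|\omega_j\le2\omega_i$.

The function $\omega_i$ is continuous and invariant under conjugation. So there is a holomorphic $\varphi_i$ on $\mathbb D$, with real Taylor coefficients, whose real part has boundary values $\ln\omega_i$. Define
$$F_{ij}=e^{\varphi_j-\varphi_i}G_{ij},\qquad A_{ij}=\|F_{ij}\|_r,\qquad \ell_{ij}=\frac{\varphi_i'(0)-\varphi_j'(0)}n.$$
The maximum principle gives $|F_{ij}|\le2$ on $\mathbb D$.

The function $g(\ell)=|\ell|+\sigma\ell$ is nonnegative, subadditive, and additive on each half-line. Considering the two signs of $\ell$ gives
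$$|\ell+\sigma|\le1+\beta\ \Longrightarrow\ g(\ell)\le1+2\beta\ \Longrightarrow\ n^{\kappa g(\ell)}\le Y.\tag{5}$$
We call $n^{\kappa g(\ell_{ij})}$ the *gain* of $(i,j)$. By Lemmas 3 and 4,
$$A_{ij}\ge n^{-50}\ \Longrightarrow\ |\ell_{ij}+\sigma|\le1+\beta,\tag{6}$$
so such an edge has gain at most $Y$.

Call $(i,j)$ *strong* if $A_{ij}\ge n^{-20}$, and *weak* otherwise. Define
$$W_{ij}=\begin{cases}A_{ij}\,n^{\kappa g(\ell_{ij})},&(i,j)\text{ strong},\\ n^{-3},&(i,j)\text{ weak}.\end{cases}$$
With $z_0=-\sigma r$, we have $N_{ij}e^{\varphi_j(z_0)-\varphi_i(z_0)}\le2W_{ij}$. For a weak edge, this follows from Item 1 in Lemma 4. For a strong edge, it follows from Item 2 and the identity
$$\max_{|z|\le r}n\ell\operatorname{Re}(z-z_0)=\kappa g(\ell)\ln n.$$
Diagonal similarity preserves eigenvalues, so $\varrho(\mathbf N)\le2\varrho(\mathbf W)$.

*Step 2: Exchanging endpoints.* Call $(i,j)$ *ascending* if $\ell_{ij}\ge0$, and *descending* otherwise. Two strong edges $(i,j),(i',j')$ *conflict* if they have the same direction and
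$$|\ell_{ij}+\ell_{i'j'}+\sigma|>1+\beta.$$
For conflicting edges,
$$\|F_{ij}F_{i'j'}-F_{ij'}F_{i'j}\|_r<n^{-50}.\tag{7}$$
Indeed, by Item 2 in Lemma 3, this function has the form required in Lemma 4, with $\varphi=\varphi_i+\varphi_{i'}-\varphi_j-\varphi_{j'}$. A norm of at least $n^{-50}$ would contradict Item 2 there.

Since $A_{ij}A_{i'j'}\ge n^{-40}$, Lemma 5 and (7) give $A_{ij}A_{i'j'}=O(A_{ij'}A_{i'j})$. In particular, $A_{ij'},A_{i'j}\ge n^{-50}$, so both new edges have gain at most $Y$. As $n^{-20}Y\le n^{-3}$, each new edge $e$ satisfies $A_en^{\kappa g(\ell_e)}\le W_e$, even if it is weak. Moreover,
$$g(\ell_{ij})+g(\ell_{i'j'})=g(\ell_{ij}+\ell_{i'j'})=g(\ell_{ij'}+\ell_{i'j})\le g(\ell_{ij'})+g(\ell_{i'j}).$$
Hence there is a constant $C\ge1$ such that conflicting edges satisfy
$$W_{ij}W_{i'j'}\le C\,W_{ij'}W_{i'j}.\tag{8}$$

A *closed walk* of length $k$ is a tuple $(i_1,\dots,i_k)\in S^k$. Its *weight* is $W_{i_1i_2}\cdots W_{i_ki_1}$. It is *reduced* if no two edges at different positions conflict. Let $Z_k$ be the total weight of the reduced closed walks of length $k$. In Steps 3 and 4, we prove
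$$Z_k\le n^{-\delta k/2}\quad\text{for all }k\ge1.\tag{9}$$

*Step 3: Reduced walks of length $k\ne2$.* Let $c_{ij}=F_{ij}'(0)$, and call $(i,j)$ *direct* if $|c_{ij}|>r$. By Item 3 in Lemma 3, the edges with $c_{ij}\neq0$ form an acyclic digraph of out-degree at most two.

The Schwarz lemma gives $A_{ij}\le2r$ for every edge. Cauchy's estimates give $A_{ij}\le|c_{ij}|r+4r^2$, which is at most $5r^2$ if the edge is not direct.

Let $\mathbf B$ be $\mathbf W$ with the gains removed: $B_{ij}=A_{ij}$ on strong edges, and $B_{ij}=n^{-3}$ on weak edges. Its row sums are at most $4r+5nr^2\le9nr^2$. Every closed walk has an edge that is not direct. Choosing the position and the head of this edge, and summing over the other $k-1$ edges, gives
$$\operatorname{tr}\mathbf B^k\le k\cdot n\cdot(9nr^2)^{k-1}\cdot5r^2\le k(9nr^2)^k.$$
Loops have gain 1, so (9) holds for $k=1$.

Now consider a reduced walk of length $k\ge3$. Suppose it has $p$ strong edges of a given direction. If $p=1$, their total gain is at most $Y$. If $p\ge2$, then any two of them have total gain at most $Y$ by (5). Multiplying over all pairs bounds their total gain by $Y^{p/2}$.

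Over both directions, the exponent of $Y$ is therefore at most $\max\{2,(k+1)/2\}\le2k/3$. Consequently,
$$Z_k\le k(9nr^2Y^{2/3})^k=k\big(9\kappa^2n^{-\delta}\ln^2n\big)^k,$$
which gives (9) for all $k\ge3$.

*Step 4: Walks of length two.* For fixed $j$, Item 2 in Lemma 2 and Cauchy's formula show that the coefficients of $z^d$ in the functions $G_{ij}G_{ji}$, $i\ne j$, have moduli summing to at most 1. Also, $G_{ij}G_{ji}=F_{ij}F_{ji}$. By Lemma 5,
$$\sum_iA_{ij}A_{ji}=O(r^d),\tag{10}$$
where the sum is over those $i\ne j$ for which both edges are strong and $F_{ij}F_{ji}$ vanishes to order at least $d$ at 0.

The walks $(i,j)$ with a weak edge have total weight at most $n^2\cdot n^{-3}\cdot2rY=\tilde O(n^{-2\delta})$. Up to swapping $i$ and $j$, the walks with two strong edges fall into three classes.

(a) *Neither edge is direct.* At most $5n$ pairs have $i=j$, $c_{ij}\ne0$, or $c_{ji}\ne0$. Each has $A_{ij}A_{ji}\le25r^4$. For the other pairs, use (10) with $d=4$. The total weight is $O(nr^4Y^2)=\tilde O(n^{-3\delta})$.

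(b) *The edge $(i,j)$ is direct, and $|2\ell_{ij}+\sigma|\le1+\beta$.* Applying (6) to $(j,i)$ gives $|-\ell_{ij}+\sigma|\le1+\beta$. Hence $|\ell_{ij}|\le\frac23(1+\beta)$, and the total gain is $n^{2\kappa|\ell_{ij}|}\le Y^{4/3}$. There are at most $2n$ direct edges, and their reverses are not direct. The total weight is $O(nr^3Y^{4/3})=\tilde O(n^{-2\delta})$.

(c) *The edge $(i,j)$ is direct, and $|2\ell_{ij}+\sigma|>1+\beta$.* Here $\ell_{ij}$ has the sign of $2\ell_{ij}+\sigma$, so any two such edges $(i,j),(i',j')$ of the same direction conflict. The coefficient of $z^2$ in (7) then gives
$$|c_{ij}c_{i'j'}-c_{ij'}c_{i'j}|\le n^{-50}r^{-2}<r^2<|c_{ij}c_{i'j'}|.$$
Thus $c_{i'j}\ne0$. Fixing one edge $(i',j')$ in each direction shows that at most four values of $j$ occur in this class. Since $c_{ji}=0$, we may use (10) with $d=3$. The total weight is $O(r^3Y^2)=\tilde O(n^{-3\delta})$.

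Altogether $Z_2=\tilde O(n^{-2\delta})$, which completes the proof of (9).

*Step 5: Arbitrary walks.* Suppose the edges $(i_s,i_{s+1})$ and $(i_t,i_{t+1})$ of a closed walk conflict, where $s<t$. Exchanging their heads cuts the walk into
$$(i_{s+1},\dots,i_t)\quad\text{and}\quad(i_1,\dots,i_s,i_{t+1},\dots,i_k).$$
By (8), the old weight is at most $C$ times the product of the new weights. After fewer than $k$ cuts, all pieces are reduced.

Each cut splits a cyclically ordered set of positions into two arcs. The final pieces therefore form a noncrossing partition of $[k]$, and there are at most $4^k$ such partitions. The partition and the pieces determine the original walk. By (9),
$$\operatorname{tr}\mathbf W^k\le(4Cn^{-\delta/2})^k.$$
Hence $\varrho(\mathbf N)\le2\varrho(\mathbf W)\le8Cn^{-\delta/2}$. ∎

### 3.3 Analysis of VI

We conclude with an $\ell_1$ small-gain argument of the kind used in [11].

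**Theorem 1** (Convergence of VI). *For every $\varepsilon\in(0,\frac12]$ there is $n_0$ such that every halting LEMM with $n\ge n_0$ variables satisfies the following.*

1. *We have $\displaystyle\hat\varrho\le\frac{n}{(\frac32-\varepsilon)\ln n}\,\gamma$.*
2. *Let $\Lambda=2+\max_{\mathbf Q\in\mathcal Q}\|\mathbf Q\|_\infty$. If $\gamma\le(\frac32-\varepsilon)\frac{\ln n}n$, then for every $\mathbf x^{(0)}$ and every $t$,*
$$\|\mathbf x^{(t)}-\mathbf x^*\|_\infty\le\Lambda^{O(n^2)}(1-\varepsilon/3)^t\,\|\mathbf x^{(0)}-\mathbf x^*\|_\infty.$$

*Proof.* Choose $\eta>0$ with $\kappa:=\frac{3-\varepsilon}2(1+\eta)^3<\frac32$, and take $\tau$ from Lemma 1. For any positive $\bar\gamma\ge\gamma$, put
$$\Gamma=(1+\eta)^2\bar\gamma,\qquad\theta=\frac{(1+\eta)\Gamma}r=\frac{2n\bar\gamma}{(3-\varepsilon)\ln n}.$$
Fix $\mathbf Q_0\in\mathcal Q$. For $\mathbf Q\in\mathcal Q$, define
$$\mathbf M^{\mathbf Q}=\sum_{d\ge0}\theta^{-d-1}\big|(\mathbf Q-\mathbf Q_0)\mathbf Q_0^d\big|_{S,S}.$$
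Cauchy's estimates for (3) on $|z|=r$ give $\mathbf M^{\mathbf Q}\le\mathbf N/(\tau\eta)$. By Lemma 6, we have $\varrho(\mathbf M^{\mathbf Q})\le\frac14$ for all $\mathbf Q$ once $n\ge n_0$.

Among the vectors $(\mathbf I-2\mathbf M^{\mathbf Q})^{-1}\mathbf 1\ge\mathbf 1$, let $\mathbf w$ have the largest coordinate sum, attained at $\mathbf Q_*$. Row $i$ of $\mathbf M^{\mathbf Q}$ depends only on row $i$ of $\mathbf Q$. If $(\mathbf M^{\mathbf Q}\mathbf w)_i>(\mathbf M^{\mathbf Q_*}\mathbf w)_i$, then switching that row of $\mathbf Q_*$ would increase the coordinate sum, because the new inverse is entrywise at least $\mathbf I$. Therefore
$$\mathbf M^{\mathbf Q}\mathbf w\le\mathbf w/2\quad\text{for all }\mathbf Q\in\mathcal Q.$$

Let $\mathbf y^{(t+1)}=\mathbf Q^{(t)}\mathbf y^{(t)}$, with arbitrary $\mathbf Q^{(t)}\in\operatorname{conv}(\mathcal Q)$ and $\|\mathbf y^{(0)}\|_\infty=1$. The vector $\boldsymbol\xi^{(t)}=(\mathbf Q^{(t)}-\mathbf Q_0)\mathbf y^{(t)}$ is supported on $S$, and
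$$\mathbf y^{(t)}=\mathbf Q_0^t\mathbf y^{(0)}+\sum_{d<t}\mathbf Q_0^d\boldsymbol\xi^{(t-1-d)}.\tag{11}$$
Let $K=\sum_{d\ge0}\theta^{-d}\|\mathbf Q_0^d\|_\infty$, which is finite since $\theta>\gamma$. We claim that $|\xi_i^{(t)}|\le4K\theta^tw_i$ for $i\in S$. If this holds before time $t$, then (11) gives, for every $\mathbf Q\in\mathcal Q$,
$$\big|((\mathbf Q-\mathbf Q_0)\mathbf y^{(t)})_i\big|\le2K\theta^t+4K\theta^t(\mathbf M^{\mathbf Q}\mathbf w)_i\le4K\theta^tw_i.$$
The claim at time $t$ follows by convexity. Substituting it into (11),
$$\|\mathbf y^{(t)}\|_\infty\le\big(K+4K^2\|\mathbf w\|_\infty/\theta\big)\theta^t.\tag{12}$$

(1) By (12), $\hat\varrho\le\theta$. Let $\bar\gamma\downarrow\gamma$.

(2) Take $\bar\gamma=(\frac32-\varepsilon)\frac{\ln n}n$, so that $\frac12\le\theta\le1-\varepsilon/3$. We may assume $\gamma\le\frac18$. By Cramer's rule, $\|(\zeta\mathbf I-\mathbf Q_0)^{-1}\|_\infty\le n(8\Lambda)^n$ for $|\zeta|=\frac14$. Cauchy's formula then gives $K\le\Lambda^{O(n)}$.

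Since $\|\mathbf M^{\mathbf Q_*}\|_\infty\le4K$ and $|\det(\mathbf I-2\mathbf M^{\mathbf Q_*})|\ge2^{-n}$, Cramer's rule also gives $\|\mathbf w\|_\infty\le\Lambda^{O(n^2)}$. Now combine (2) and (12). ∎

**Remark 1.** Suppose each affine equation has rational data with a common denominator at most $D$. By [5, Proposition 2], a greedy policy at any point within $\ell_\infty$ distance $2^{-(n+1)}D^{-n}$ of $\mathbf x^*$ has value exactly $\mathbf x^*$. Under Item 2, VI therefore solves the LEMM in $O(\varepsilon^{-1}(n^2\ln\Lambda+n\ln D+\ln(2+\|\mathbf x^{(0)}-\mathbf x^*\|_\infty)))$ iterations, followed by one linear solve.

## 4 Divergence At and Above the Threshold

In this section, we view each variable as the sequence of its values under VI. The symbol $z$ acts as the delay $(zx)(t)=x(t-1)$, and $x_+=\max\{x,0\}$. Both constructions use two linear filters that nearly or exactly cancel under every fixed mixed policy. A max operator between the filters destroys this cancellation.

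### 4.1 A matching construction

**Theorem 2** (Divergence of VI). *For every sufficiently large $n$, there is a rational LEMM with $n$ variables and $\gamma\le\frac32\frac{\ln n}n$ on which VI has a nonconstant rational periodic orbit. It has two max variables and no min variable.*

*Proof.* Let $P$ be the largest even integer not exceeding $3\ln n+1$. Put
$$m=\Big\lfloor\frac{n-6}2\Big\rfloor,\qquad k=P-3,\qquad\lambda=k+\frac12,\qquad a=\frac\lambda{4m}.$$
Then $e^\lambda=\Theta(n^3)$, $a=\Theta(\frac{\ln n}n)$, and, for large $n$,
$$a\le\frac{3\ln n-3/2}{2n-14}\le\frac{3\ln n}{2n}.$$
Let $f(z)=(1+az)^m=\sum f_dz^d$ and $h(z)=(1-az)^m=\sum h_dz^d$. The function $H=f/h$ has nonnegative Taylor coefficients and satisfies $H(-z)=1/H(z)$. We write $H^{-1}$ for $1/H$.

*The LEMM.* The variables are $x_1,\dots,x_6$ and $y_d,u_d$ for $d\in[m]$. If $n$ is odd, add one unused variable equal to 0. Using the abbreviations
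$$y_0=x_1-\sum_{d=1}^mf_dy_d,\qquad u_0=x_2-x_6-\sum_{d=1}^mh_du_d,$$
the equations are
$$
\begin{cases}
x_1=\max\{x_3,x_4\},\qquad x_2=\max\{x_1,x_5\},\\
x_3=0,\qquad x_4=a^3\sum_{d=0}^mf_du_d-1,\\
x_5=\sum_{d=1}^m(f_d-h_d)y_{d-1},\qquad x_6=x_1,\\
y_d=y_{d-1},\quad u_d=u_{d-1},\qquad d\in[m].
\end{cases}
$$

*The halting radius.* Let $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ put weight $\alpha_1$ on $x_4$ in the first row, and weight $\alpha_2$ on $x_5$ in the second. Suppose $\mathbf x=z\mathbf{Qx}$ for a complex number $z$ with $|z|<1/a$. Then
$$y_d=\frac{z^dx_1}{f(z)},\qquad u_d=\frac{z^d(x_2-x_6)}{h(z)},\qquad x_5=(1-H^{-1})x_1,\qquad x_6=zx_1.\tag{13}$$
It follows that $x_2-x_6=-\alpha_2zH^{-1}x_1$ and
$$x_1=\alpha_1a^3z^2H\cdot(x_2-x_6)=-\alpha_1\alpha_2(az)^3x_1.$$
So $x_1=0$, and then all coordinates vanish. Hence $\gamma\le a$.

*The periodic orbit.* On $P$-periodic sequences, the operators $f(z)$ and $h(z)$ are invertible. Thus (13) also describes periodic VI orbits, now with $z$ as the delay. The second max equation becomes $x_2-x_6=z(-H^{-1}x_1)_+$. A $P$-periodic sequence $x_1$ therefore extends to an orbit exactly when
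$$x_1=\Big(a^3z^3H\,(-H^{-1}x_1)_+-1\Big)_+.\tag{14}$$

Let $\chi$ be the indicator sequence of the multiples of $P$. Since $P$ is even, $(H^{-1}\chi)(t)=(-1)^t(H\chi)(t)$. As $H\chi\ge0$, this gives
$$(-H^{-1}\chi)_+=\tfrac12(H-H^{-1})\chi.$$
For $x_1=c\chi$ with $c>0$, Eq. (14) thus reads
$$c\chi=(cs-1)_+,\qquad\text{where}\quad s=\tfrac12a^3z^3(H^2-1)\chi\ge0.$$
It suffices to prove that $s(0)\ge s(t)+2$ for all $t\not\equiv0\pmod P$. Then $c=1/(s(0)-1)$ is a rational solution.

The value $s(t)$ is $a^3/2$ times the sum of the coefficients of $H^2-1$ in degrees congruent to $k+t$ modulo $P$. We have
$$H^2=\exp\big(4m(az+a^3z^3/3+a^5z^5/5+\cdots)\big).$$
Hence the coefficients of $e^{-\lambda}(H^2-1)$ differ from the Poisson probabilities $\pi_d=e^{-\lambda}\lambda^d/d!$ by $e^{-\lambda}+O(\lambda a^2)=O(1/n)$ in total.

By Stirling's formula, $\pi_k=\Theta(\lambda^{-1/2})$. Comparing consecutive terms gives $\pi_d\le(1-\frac1{2k+2})\pi_k$ for $d\ne k$. Each residue class contains at most one $d$ with $|d-k|<P/2$. By the Chernoff bound, all remaining $d$ have total probability $e^{-\Omega(\lambda)}$. Therefore
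$$
s(0)-s(t)\ge\frac{a^3e^\lambda}2\Big(\frac{\pi_k}{2k+2}-e^{-\Omega(\lambda)}-O(1/n)\Big)=\Omega(\ln^{3/2}n),
$$
which exceeds 2 for large $n$. ∎

Let $\gamma^*(n)$ be the infimum of $\gamma$ over the halting LEMMs with $n$ variables on which VI fails to converge from some point.

**Corollary 3** (Sharp threshold). *As $n\to\infty$,*
$$\gamma^*(n)=\Big(\frac32+o(1)\Big)\frac{\ln n}n\qquad\text{and}\qquad\sup\frac{\hat\varrho}\gamma=\Big(\frac23+o(1)\Big)\frac n{\ln n},$$
*where the supremum is over LEMMs with $n$ variables and $0<\gamma<1$.*

*Proof.* Combine Theorems 1 and 2. The LEMM in Theorem 2 has $\hat\varrho\ge1$ by (2), so it has $\gamma>0$ by Theorem 1. ∎

**Remark 2.** The construction explains the constant. Its feedback loop takes three steps, which forces an attenuation of $\gamma^3$. Switching lets the two filters amplify by about $e^{2n\gamma}$. These factors balance when $\gamma\sim\frac32\frac{\ln n}n$. Lemma 6 shows that using more min and max variables cannot improve the leading constant.

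### 4.2 Undecidability under every fixed spectral gap

Stability of general saturated linear systems is undecidable [2]. We show that a universal computation can also be carried out under an arbitrarily small halting radius. Let $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$, applied coordinatewise.

**Proposition 2** ([14]). *There is a rational map $\mathbf s\mapsto\operatorname{sat}(\mathbf{As}+\mathbf c)$ on some cube $[0,1]^d$ with the following property. From an input to a universal Turing machine, one can compute a rational initial point. If the machine does not halt, $s_1$ stays 0 along its orbit. Otherwise $s_1$ eventually becomes nonzero, and its first nonzero value is 1.*

**Theorem 4.** *For every $\gamma_0\in(0,1)$ there is a rational LEMM with $\gamma\le\gamma_0$ for which it is undecidable whether VI converges from a given rational point.*

*Proof.* Fix an integer $R\ge1/\gamma_0$. For a large even integer $L$, put
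$$\lambda=L+\tfrac12,\qquad m=4\lambda R,\qquad\mu=\frac1{4L+4},\qquad H(z)=\frac{L!}{\lambda^L}\sum_{t=0}^m\frac{(\lambda z)^t}{t!}.$$
In both $H(z)$ and $H(-z)$, the coefficient of $z^L$ is 1 and all other coefficients are at most $1-2\mu$.

*Wires.* A *gate* maps a sequence $y$ to $\mu^{-1}z^2(H(\pm z)y-1+\mu)_+$. It uses $m$ variables storing past values of $y$, one affine variable, and one max with a zero variable.

A *pulse* is a sequence that is nonzero at one time only. A gate maps zero to zero. It maps a pulse of height $1+s$, with $0\le s\le\mu$, to a pulse of height $1+s/\mu$ delayed by $L+2$ steps, because $(1-2\mu)(1+\mu)\le1-\mu$.

A *wire* is a gate using $H(z)$ followed by a gate using $H(-z)$. It maps a pulse of height $1+\mu^2s$ to one of height $1+s$, for every $s\in[0,1]$.

*Stages.* A *stage* consists of $d+1$ wires, with outputs $o_0,\dots,o_d$, followed by a layered circuit of min, max and affine variables computing
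$$s_i=o_i-o_0,\qquad o_0'=o_0-s_1,\qquad o_i'=o_0'+\mu^2\min\{o_0',\max\{0,(\mathbf{As}+o_0\mathbf c)_i\}\}.$$
We insert copy variables so that all paths through the circuit have the same length.

Encode $\mathbf s\in[0,1]^d$ by simultaneous pulses of heights $1,1+\mu^2s_1,\dots,1+\mu^2s_d$. If $s_1=0$, the stage turns this encoding into that of $\operatorname{sat}(\mathbf{As}+\mathbf c)$. If $s_1=1$, it outputs zero. The LEMM is a ring of $m+1$ stages. Successive pulses then reach each gate more than $m$ steps apart, so their responses do not overlap.

Let $\mathbf x^*$ be the rest state, in which the affine variable of each gate equals $1-1/\mu$ and all other variables equal 0. Start VI from this state, with the inputs of the first stage overwritten by the encoding of the initial point. If the machine halts, VI reaches $\mathbf x^*$ in finitely many steps. Otherwise, the first input takes both values 0 and 1 infinitely often.

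*The halting radius.* For $|z|\le R$, the truncated exponential differs from $e^{\lambda z}$ by at most $e^{-m}e^{e\lambda R}\le e^{-\lambda R}$. Since $\lambda^L/L!\ge2^{L-1}$, we get $|H(z)H(-z)|\le4^{2-L}$.

Suppose $\mathbf x=z\mathbf{Qx}$, with $\mathbf Q\in\operatorname{conv}(\mathcal Q)$ and $|z|\le R$. Each wire then multiplies its input by a number of modulus at most $R^4\mu^{-2}4^{2-L}$, which tends to 0 as $L\to\infty$. The circuit of a stage acts as a linear map whose norm is bounded independently of $L$.

For large $L$, each stage therefore has norm below 1. Going around the ring forces $\mathbf x=\mathbf 0$. Hence $\gamma\le1/R\le\gamma_0$. ∎

## 5 Discussions

For nonnegative coefficients we have $\hat\varrho=\gamma$ [3], so the threshold for VI is 1 in every dimension. Allowing signs lowers it to $(\frac32+o(1))\frac{\ln n}n$. Theorem 1 holds for arbitrary sequences of policies, while Theorem 2 uses only the greedy choices of VI. Thus, to leading order, greedy switching is as harmful as adversarial switching.

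Chatterjee et al. [5] ask whether a constant spectral gap permits a polynomial-time algorithm for halting LEMMs. When the gap is measured as $1-\gamma$, Theorem 2 shows that VI is not such an algorithm for any constant gap below 1. Our negative results concern VI only, and they imply no hardness for solving the equations. It would be interesting to find the corresponding thresholds for Policy Iteration and for Gauss–Seidel updates [1].

We have not determined the second-order term of $\gamma^*(n)$. The spare factor $\ln^{3/2}n$ in the proof of Theorem 2 suggests a correction of order $\ln\ln n/n$.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

[2] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. 2001. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences* 62.

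[3] V. D. Blondel and Y. Nesterov. 2009. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM Journal on Matrix Analysis and Applications* 31.

[4] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. 2025. Linear equations with min and max operators: Computational complexity. In *AAAI*, 11150–11157. arXiv:2412.12228.

[5] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. 2026. Algorithms for linear equations with min and max operators under (absolutely) halting condition. Preprint.

[6] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, and F. Mañosas. 1997. A polynomial counterexample to the Markus–Yamabe conjecture. *Advances in Mathematics* 131.

[7] J. Doyle. 1982. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D* 129.

[8] J. Fearnley. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.

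[9] V. Goyal and J. Grand-Clément. 2019. A first-order approach to accelerated value iteration. arXiv:1905.09963.

[10] W. P. Heath, J. Carrasco, and M. de la Sen. 2015. Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica* 60.

[11] M. Khammash and J. B. Pearson. 1991. Performance robustness of discrete-time systems with structured uncertainty. *IEEE Transactions on Automatic Control* 36.

[12] S. M. Rump. 1997. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra and its Applications* 266.

[13] S. M. Rump. 2003. Perron–Frobenius theory for complex matrices. *Linear Algebra and its Applications* 363.

[14] H. T. Siegelmann and E. D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

[15] S. Treil. The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.

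[16] T. Zhang. 2026. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423.
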